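# Self-organization of Kohonen's map on an arbitrary network: which neurons stop changing places?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohonen's algorithm with scalar stimuli is considered on an arbitrary finite network, given by a symmetric neighborhood matrix with distinct rows. For a learning rate bounded away from zero and any atomless stimuli distribution with support $[0,1]$, we determine which pairs of neurons eventually keep their order and which exchange places for ever. The whole ordering settles if and only if the matrix is Robinsonian. On a graph, all pairs of non-neighbors settle if and only if it is a cocomparability graph. On a rectangular grid with at least three rows and three columns, no pair settles. The proof rests on a duality between the algorithm and a finite automaton on pairs of neurons.

**Keywords** Kohonen's SOM, Self-organization, Absorbing sets, Robinsonian matrices, Cocomparability graphs, Synchronizing automata.

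## 1 Introduction

Kohonen's algorithm [12] sorts the weights of a chain of neurons, and a sorted chain stays sorted. The algorithm makes sense for any network, however, and most networks have no evident sorted state. One question can be asked without choosing a definition of an organized state: *which pairs of neurons eventually stop exchanging places?* We answer it for scalar stimuli.

Let $I=\{1,\dots,N\}$, $N\ge3$, be the set of neurons, and let $X_i^n\in[0,1]$ be the weight of neuron $i$ at time $n$. The stimuli $v_1,v_2,\dots$ are independent with distribution $P$. The winner $c$ for $v_{n+1}$ satisfies

$$|X_c^n-v_{n+1}|\le |X_i^n-v_{n+1}|\qquad\forall\, i\in I,\tag{1}$$

and the weights are updated by

$$X_i^{n+1}=X_i^n+\epsilon_n f_{ci}\,(v_{n+1}-X_i^n)\qquad\forall\, i\in I.\tag{2}$$

The following assumptions hold throughout.

- The neighborhood matrix $f$ is symmetric, has entries in $[0,1]$ and diagonal entries $1$, and no two of its rows are equal.
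- $P$ has no atoms and its support is $[0,1]$.
- $1>\epsilon_0\ge\epsilon_1\ge\dots>0$ and $\sum_n\epsilon_n=\infty$.

Our object is the random partial order

$$R^\infty:=\{(a,b)\mid X_a^n<X_b^n\ \text{ for all large } n\}.$$

Earlier work on self-organization falls into two groups; see [4] for a survey.

1- *The chain*, where $f_{ab}$ is a non-increasing function of $|a-b|$. Almost sure ordering at a constant learning rate was proved for two neighbors by Cottrell and Fort [3] and by Bouton and Pagès [1]. Decreasing neighborhood functions were treated by Erwin et al. [5] and Flanagan [6, 7]. Sadeghi [18] allowed non-increasing neighborhood functions of any width. He also obtained a uniformly positive probability of ordering when the learning rate has no positive lower bound, and he raised the problem of more general network structures. His paper is our starting point.

2- *Multi-dimensional stimuli.* Flanagan [6] showed that coordinatewise monotone states of a grid can be reached. Fort and Pagès [8] showed that two standard networks with planar stimuli have no absorbing set of organized states. Sadeghi [19] studied convergence in distribution.

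As far as we know, the networks which order themselves have not been identified, even for scalar stimuli, and neither has the order which survives in the other networks. We show that both are governed by a finite automaton. It depends only on comparisons between entries of $f$, and not on $P$ or on the learning rate. Between complete order and none, there are networks which acquire a permanent partial order while all their other pairs go on exchanging places.

Section 2 defines the automaton and derives from it a set $F$ of organized states for every network. Section 3 contains the main results, Theorems 1 and 2, which show that $F$ is absorbing, that it is reached, and that it determines $R^\infty$. Section 4 makes the answer explicit for indecomposable networks, Robinsonian matrices and graphs. For the chain it also identifies the initial states from which each of the two orientations is possible. Section 5 has some closing remarks.

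## 2 About the pairs

Let $\Omega$ be the set of ordered pairs of distinct neurons. The reverse of $p=(a,b)$ is $\bar p=(b,a)$, and a bar over a subset of $\Omega$ reverses all its elements. We write

$$
\begin{aligned}
D&:=\{x\in[0,1]^N\mid x_a\ne x_b\ \ \forall\,(a,b)\in\Omega\},\\
D_\delta&:=\{x\in[0,1]^N\mid |x_a-x_b|\ge\delta\ \ \forall\,(a,b)\in\Omega\},\\
R(x)&:=\{(a,b)\in\Omega\mid x_a<x_b\}.
\end{aligned}
$$

For $x\in D$ we call $R(x)$ the ordering of $x$.

Ties are resolved as in [18]. Rank the neurons by weight, and rank equal weights according to a fixed linear order of $I$. If several nearest neurons share a weight, the last of them wins when the stimulus is to their right, and the first wins when it is to their left. The remaining ambiguities in (1) have probability zero and may be resolved in any way.

DEFINITION. A neuron $c$ acts on $\Omega$ by

$$
(a,b)\cdot c:=\begin{cases}(c,b)&\text{if } f_{ca}>f_{cb},\\ (a,c)&\text{if } f_{ca}<f_{cb},\\ (a,b)&\text{if } f_{ca}=f_{cb}.\end{cases}\tag{3}
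$$

Thus $c$ replaces the member of the pair to which it is more strongly coupled. Since $f_{cc}=1$, the result lies in $\Omega$, and $c$ fixes every pair containing $c$. The action commutes with reversal.

A *word* $w$ is a finite sequence of neurons, possibly empty. Its letters act from left to right, and we say that $p$ *reaches* $p\cdot w$. A subset of $\Omega$ is *closed* if every neuron maps it into itself. A *class* is a minimal non-empty closed set. Distinct classes are disjoint, every pair reaches some class, and any two pairs of one class reach each other.

The reverse of a class $K$ is again a class. We call $K$ *oriented* if $K\neq\bar K$. A class contained in some $R(x)$ is necessarily oriented.

The *span* of a class is the set of neurons occurring in its pairs. Since $p$ and $p\cdot c$ have a neuron in common, the pairs of a class form a connected graph on its span.

For $x\in D$ put

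$$\Lambda(x):=\{p\in\Omega\mid\text{every class reached from }p\text{ is contained in }R(x)\}.$$

This is a closed set.

DEFINITION. The set $F$ of *organized states* consists of the $x\in D$ such that

- (F1) for every oriented class $K$, either $K\subset R(x)$ or $\bar K\subset R(x)$;
- (F2) $\Lambda(x)\subset R(x)$.

As an example, take the chain $1-2-3$, with $f=1$ between neighbors and $f_{13}=0$. Then $(1,2)\cdot3=(2,3)\cdot1=(1,3)$, and no neuron moves $(1,3)$. The classes are $\{(1,3)\}$ and $\{(3,1)\}$, and $F$ is the set of monotone states.

Now attach a fourth neuron to neuron 2. Each ordered pair of outer neurons is a class, and $(2,1)$ reaches both $(3,1)$ and $(4,1)$. A state $x\in D$ is organized when $x_2$ lies between the smallest and the largest outer weight. The set $\Lambda(x)$ then compares all neurons except neuron 2 and the middle outer neuron.

The rule (3) has combinatorial precedents. For the non-adjacent pairs of a graph it is Gallai's forcing relation, and the classes are the implication classes of the complementary graph [9, 10]. For matrices it is a directed relative of the "paths avoiding a vertex" of Laurent and Seminaroti [13]; see also [14].

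## 3 Self-Organization

Lemmas 1 and 2 express a duality. When $c$ wins, a pair $p$ can only keep its order or copy that of $p\cdot c$, and a long run of suitable stimuli makes all pairs copy. This resembles the duality between the voter model and coalescing walks [11]. Long runs of stimuli are the usual tool in the ordering proofs cited above, and their effect here is similar to the pivot steps of [13, 15]. Lemma 3 deals with nearly equal weights. Lemma 4, the main step, shows that the copying can make a whole oriented class agree.

Put $\lambda:=1-\epsilon_0$, and let $g$ be the smallest positive difference between elements of $\{0\}\cup\{f_{ab}\mid a,b\in I\}$. Since $P$ has full support,

$$m(\eta):=\inf_{y\in[0,1]}P\big((y-\eta,y+\eta)\big)>0\qquad\forall\,\eta>0.$$

**Lemma 1.** *Let $x\in D$, and let $x'$ be its update by a stimulus $v$ with winner $c$. If $p$ and $p\cdot c$ belong to $R(x)$, then $p\in R(x')$. In particular, every closed subset of $R(x)$ is contained in $R(x')$. Moreover, $x'\in D$ for all but finitely many $v$.*

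**Proof.** Let $p=(a,b)$, and let $\epsilon$ be the current learning rate. By (2),

$$x_b'-x_a'=(1-\epsilon f_{cb})(x_b-v)-(1-\epsilon f_{ca})(x_a-v).\tag{4}$$

If $f_{ca}=f_{cb}$, this is a positive multiple of $x_b-x_a$. Otherwise it vanishes for only one $v$. This proves the last assertion, and also the first one when $f_{ca}=f_{cb}$.

Suppose $f_{ca}>f_{cb}$. The hypothesis says that $x_a<x_b$ and $x_c<x_b$. Since $c$ wins, $v<x_b$. Hence

$$(1-\epsilon f_{cb})(x_b-v)>(1-\epsilon f_{ca})(x_b-v)>(1-\epsilon f_{ca})(x_a-v),$$

and (4) is positive. The case $f_{ca}<f_{cb}$ is the mirror image. □

**Lemma 2.** *For every $\delta\in(0,1]$, word $w$ and time $n$ there exist an integer $t\ge0$ and $\delta',\theta>0$ with the following property. Given $X^n=x\in D_\delta$, with probability at least $\theta$ we have $X^{n+t}\in D_{\delta'}$ and*

$$R(X^{n+t})=\{p\in\Omega\mid p\cdot w\in R(x)\}.\tag{5}$$

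*If $\inf_n\epsilon_n>0$, the constants can be chosen independently of $n$.*

**Proof.** First let $w$ be a single letter $c$. Choose $t$ such that $\prod_{k=n}^{n+t-1}(1-g\epsilon_k)\le\delta/2$, and set $\eta:=\delta\lambda^t/8$. For $0\le l\le t$ define

$$\pi_i^l:=\prod_{k=n}^{n+l-1}(1-\epsilon_kf_{ci})\ge\lambda^t,\qquad y_i^l:=x_c+\pi_i^l(x_i-x_c).$$

This is the trajectory obtained when every stimulus equals $x_c$.

If $f_{ca}=f_{cb}$, then $y_b^t-y_a^t=\pi_b^t(x_b-x_a)$. If $f_{ca}>f_{cb}$, then $\pi_a^t\le\frac\delta2\pi_b^t$ and $b\neq c$, so

$$y_b^t-y_a^t=\pi_b^t(x_b-x_c)-\pi_a^t(x_a-x_c)$$

has the sign of $x_b-x_c$ and modulus at least $\delta\lambda^t/2$. The remaining case is symmetric. Thus $y^t\in D_{4\eta}$ and $R(y^t)=\{p\mid p\cdot c\in R(x)\}$.

With probability at least $m(\eta)^t$, the next $t$ stimuli all lie within $\eta$ of $x_c$. On this event $|X_i^{n+l}-y_i^l|\le\eta$ for all $i$ and $l\le t$. Indeed, suppose this holds for some $l<t$. The next stimulus is within $2\eta$ of $X_c^{n+l}$ and at least $6\eta$ from every other weight. So $c$ wins, both trajectories are updated by the same convex combinations, and the bound persists. Hence $X^{n+t}\in D_{2\eta}$ and $R(X^{n+t})=R(y^t)$.

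For a longer word, apply this construction to its letters from the last to the first. If $\inf_n\epsilon_n>0$, each choice of $t$ can be made independently of $n$, and then so can the other constants. □

Only the outermost members of a tight cluster can be relied on to win. Sadeghi used them to break up clusters in the chain [18, Lemma 4]. The next lemma shows that symmetry and distinct rows are all that this requires. Put $M:=\binom{N+2}{2}$.

**Lemma 3.** *For every $n$ there exist $\delta,\theta>0$ such that, given any value of $X^n$ in $[0,1]^N$, one of $X^n,\dots,X^{n+M}$ lies in $D_\delta$ with probability at least $\theta$. If $\inf_n\epsilon_n>0$, the constants can be chosen independently of $n$.*

**Proof.** Let $\epsilon_*>0$ be a lower bound for $\epsilon_n,\dots,\epsilon_{n+M}$. Add two auxiliary indices $0$ and $N+1$, which never win, with $x_0=0$, $x_{N+1}=1$ and $f_{c,0}=f_{c,N+1}=0$. Let $A_r(\delta)$ be the set of states in which at least $r$ of the $M$ unordered pairs of indices are at distance at least $\delta$. Every state lies in $A_1(1)$, and $A_M(\delta)\subset D_\delta$.

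It therefore suffices to find, for each $\delta\in(0,1]$, a $\rho>0$ with the following property: if $r<M$ and $x\in A_r(\delta)\setminus A_{r+1}(\rho)$, then the next state is in $A_{r+1}(\rho)$ with probability at least $m(\delta/4)/2$.

Since $P$ has no atoms, we can choose $\rho<\lambda\delta/2$ so that every interval of length $2\rho/(\epsilon_*g)$ has probability at most $m(\delta/4)/(2M)$. For $x$ as above, exactly $r$ distances are at least $\delta$, and all the others are less than $\rho$. Being at distance less than $\rho$ is then an equivalence relation. We call its equivalence classes clusters. Some cluster has at least two members.

Call a neuron a *guard* if it is the last neuron of a cluster not containing $N+1$, or the first neuron of a cluster not containing $0$. Each guard wins on an open subinterval of $[0,1]$ of length $\delta/2$.

We claim that the row of some guard is non-constant on some cluster. Suppose not. A cluster containing both an auxiliary index and a neuron would have a guard whose row takes the values $0$ and $1$ on it. So the auxiliary indices form clusters by themselves, and some cluster has two distinct guards $u,u'$. For any neuron $i$, let $c$ be a guard of its cluster. Then

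$$f_{ui}=f_{uc}=f_{cu}=f_{cu'}=f_{u'c}=f_{u'i}.$$

The rows of $u$ and $u'$ are equal, a contradiction.

Take a guard $c$ as in the claim, and a stimulus in its interval. If $f_{ca}=f_{cb}$, the distance between $a$ and $b$ is multiplied by at least $\lambda$. If $f_{ca}\ne f_{cb}$, then (4) is an affine function of $v$ with slope at least $\epsilon_*g$ in modulus. Its modulus is therefore at least $\rho$ outside an interval of length $2\rho/(\epsilon_*g)$.

Removing these at most $M$ intervals leaves a set of stimuli of probability at least $m(\delta/4)/2$. After any of them, the $r$ previously separated pairs, and at least one pair inside a cluster, are at distance at least $\rho$. □

**Lemma 4.** *Let $K,K'$ be classes with the same span $V$. For any $p\in K$ and $q\in K'$ there is a word $w$ such that $p\cdot w$ equals $q\cdot w$ or its reverse. In particular, $K'=K$ or $K'=\bar K$.*

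For graphs, the last assertion goes back to Gallai [9]. We need the first one, in which the same word acts on both pairs.

**Proof.** We forget directions and let (3) act on unordered pairs, which we call edges. Let $E$ be the closed set of edges coming from $K\cup K'$. Call two edges *apart* if no word takes them to the same edge. The images of two such edges under a word are again apart. Suppose, for a contradiction, that two edges of $E$ are apart.

If a neuron moves an edge, it belongs to the image. So only neurons of $V$ move edges of $E$. Let $\mu:=\min_{a,b\in V}f_{ab}$. If $\mu=1$, nothing moves an edge of $E$, and $E$ consists of the single edge $V$. Hence $\mu<1$. Call an edge $\{a,b\}\subset V$ *long* if $f_{ab}=\mu$. For a long edge $\{a,b\}$, (3) gives

$$\{a,z\}\cdot b=\{a,b\}\qquad\text{if } z\in V\text{ and } f_{bz}>\mu.\tag{6}$$

If $c$ moves this long edge, the image is either $\{c,b\}$ with $f_{ac}>\mu$, or $\{a,c\}$ with $f_{bc}>\mu$. So (6) gives

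$$\{a,b\}\cdot cab=\{a,b\}\cdot cba=\{a,b\}\qquad\forall\,c\in I.\tag{7}$$

A *tent* $(q,b)$ consists of a base $q=\{a,a'\}\in E$ and an apex $b\in V$ with $f_{ab}=f_{a'b}=\mu$. In particular $b\notin q$. Its *legs* are $\{a,b\}$ and $\{a',b\}$. A leg is *marked* if it belongs to $E$ and is apart from $q$.

*Step 1: there is a tent with a marked leg.* Choose $c\in V$ for which $\{z\in V\mid f_{cz}=\mu\}$ is non-empty. This set does not contain $c$. By connectedness, each of $K,K'$ has an edge with exactly one end in this set, and $c$ takes that edge to a long one. So every edge of $E$ reaches a long edge. We may therefore choose edges $p,q\in E$ which are apart, with $p=\{a,b\}$ long.

Some word $c_1\cdots c_k$ takes $q$ to an edge containing $b$. Apply the blocks $c_1ab,\ c_2ab,\dots,c_kab$ to both edges. By (7), the first edge equals $p$ after each block. If $a$ or $b$ moves the second edge within a block, then that edge meets $p$ at the end of the block. If this never happens, the second edge ends at $q\cdot c_1\cdots c_k$, which also meets $p$.

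After interchanging the names $a,b$ if necessary, we may thus assume that $q=\{a,a'\}$. If $f_{ba'}>\mu$, then $q\cdot b=p=p\cdot b$ by (6), which is impossible. So $(q,b)$ is a tent with marked leg $p$.

*Step 2: moving the base.* Let $(q,b)$ be a tent, and let $c$ move $q=\{a,a'\}$. There are two cases.

(α) *If $f_{cb}=\mu$, then $(q\cdot c,b)$ is a tent with at least as many marked legs.*

Name the ends so that $f_{ca}>f_{ca'}$. The new base is $\{c,a'\}$, and the new legs $\{c,b\}$ and $\{a',b\}$ are long. Also $\{a,b\}\cdot c=\{c,b\}$. If $f_{ca'}=\mu$, then $c$ fixes $\{a',b\}$, so the marks carry over. If $f_{ca'}>\mu$, then $c$ takes both old legs to $\{c,b\}$. In addition, $a'$ fixes the new base and takes $\{c,b\}$ to $\{a',b\}$. In this case both new legs are marked as soon as one old leg is.

(β) *If $f_{cb}>\mu$ and the leg $p=\{a,b\}$ is marked, then $q\cdot c=\{c,a'\}$, and $(p,a')$ is a tent with two marked legs.*

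Write $q\cdot c=\{c,z\}$ with $z\in q$. By (6), $q\cdot cb=\{z,b\}$. By (7), $p\cdot cba=p$, so the edge $q\cdot cba=\{z,b\}\cdot a$ is apart from $p$. This excludes $z=a$. By (6) it also excludes $f_{aa'}>\mu$. Hence $q$ is long and $q\cdot cba=\{a',b\}$. Both $q$ and $\{a',b\}$ are therefore long edges of $E$ which are apart from $p$, as asserted.

*Step 3: the contradiction.* Start from the tent of Step 1. Take a word which sends its base to an edge containing its apex, and delete the letters which do not move the current edge. Since a base never contains its apex, case (α) cannot apply to every letter. At the first letter where it does not, (β) gives a tent with two marked legs.

Repeat the procedure from this new tent. We arrive at a tent $(\{a,a'\},b)$ with two marked legs, and a neuron $c$ which moves its base and has $f_{cb}>\mu$. Applied to the two legs in turn, (β) says that the image of the base is both $\{c,a'\}$ and $\{c,a\}$. This is impossible. □

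We now combine such words in the standard way [2]. Treating the pairs one after another, we find a word $e_1$ which sends every pair into a class. Merging two edges at a time by Lemma 4, we find a word $e_2$ which collapses the edges of each class to a single edge. Put $e:=e_1e_2$. Then $p\cdot e$ lies in a class for every $p\in\Omega$, and each class $K$ has an element $p_K$ such that

$$p\cdot e\in K\ \Longrightarrow\ p\cdot e\in\{p_K,\bar p_K\}.\tag{8}$$

If $K$ is oriented, the only possibility in (8) is $p\cdot e=p_K$.

Let $\tau_F$ be the first time the algorithm is in $F$, and let $\mathbf P_x$ be its law when $X^0=x$.

**Theorem 1.**

*(i) With probability one, $X^n\in F$ and $\Lambda(X^n)=\Lambda(X^{\tau_F})$ for all $n\ge\tau_F$.*

*(ii) There exist $\theta>0$ and $T\in\mathbb N$ such that $\mathbf P_x(\tau_F\le T)\ge\theta$ for all $x\in[0,1]^N$.*

*(iii) For $x\in D$ and an oriented class $K$, we have $\mathbf P_x(K\subset R^\infty)>0$ if and only if $K\cap R(x)\ne\emptyset$.*

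**Proof.** (i) Let $x\in F$, and let $x'$ be the next state, which is in $D$ almost surely. By Lemma 1, every class contained in $R(x)$ is contained in $R(x')$. By (F1), no further class can be. So $x'$ satisfies (F1) and $\Lambda(x')=\Lambda(x)$. Since $\Lambda(x)$ is a closed subset of $R(x)$, Lemma 1 also gives (F2) for $x'$.

(ii) Apply Lemma 3 at time $0$, and then Lemma 2 with the word $e$ at the first visit to $D_\delta$. Only the starting times $0,\dots,M$ occur, so the constants are uniform. It remains to show that $y\in F$ whenever $x,y\in D$ and $R(y)=\{p\mid p\cdot e\in R(x)\}$.

The word $e$ sends all of an oriented class $K$ to $p_K$. Hence $K\subset R(y)$ if $p_K\in R(x)$, and $\bar K\subset R(y)$ otherwise. This is (F1).

Let $p\in\Lambda(y)$, and let $K$ be the class containing $p\cdot e$. Then $K\subset R(y)$, so $K$ is oriented and $p\cdot e=p_K\in R(x)$. Thus $p\in R(y)$, which is (F2).

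(iii) If $K\cap R(x)=\emptyset$, then $\bar K\subset R(x)$, and Lemma 1 gives $\bar K\subset R^\infty$ almost surely. If $q\in K\cap R(x)$, choose a word $u$ with $p_K\cdot u=q$. Lemma 2, applied to $eu$, gives $K\subset R(X^t)$ with positive probability. By Lemma 1 this inclusion persists. □

**Theorem 2.** *Suppose $\inf_n\epsilon_n>0$. There exist $\theta>0$ and $T\in\mathbb N$ such that, for every $x\in[0,1]^N$,*

$$\mathbf P_x(\tau_F>kT)\le(1-\theta)^k\quad\forall\,k\in\mathbb N,\qquad\text{and}\qquad \mathbf P_x\big(R^\infty=\Lambda(X^{\tau_F})\big)=1.$$

*Thus two neurons which are compared by $\Lambda(X^{\tau_F})$ never exchange places after $\tau_F$, and any other two exchange places infinitely often.*

**Proof.** The constants in the proof of Theorem 1(ii) are now independent of the starting time. The Markov property gives the tail bound. Theorem 1(i) and (F2) give $\Lambda(X^{\tau_F})\subset R^\infty$.

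For the converse, fix $p\in\Omega$. If $y\in D$ and $p\notin\Lambda(y)$, then $p\cdot w\notin R(y)$ for some word $w$, which can be taken of length less than $N^2$. Apply Lemma 3, and then Lemma 2 with one of these finitely many words. Since $\Lambda(X^n)$ is constant after $\tau_F$, we obtain a $\theta_1>0$ such that, for all $n$,

$$\mathbf P_x\big(p\notin R(X^l)\text{ for some }l\ge n\mid v_1,\dots,v_n\big)\ge\theta_1$$

on the event $\{\tau_F\le n,\ p\notin\Lambda(X^{\tau_F})\}$.

Fix $k$, and let $B_k$ be the event that $p\notin R(X^l)$ for some $l\ge k$. On $\{p\notin\Lambda(X^{\tau_F})\}$, the conditional probability of $B_k$ given $v_1,\dots,v_n$ is at least $\theta_1$ for all large $n$. By Lévy's zero-one law it converges to the indicator of $B_k$. So almost surely on this event every $B_k$ occurs, and $p\notin R^\infty$. □

**Remark 1.** The assumption of distinct rows cannot simply be dropped. Take $N=4$, $f_{14}=f_{41}=0$, and all other entries equal to $1$. The classes are $\{(1,4)\}$ and its reverse, and in an organized state $x_2,x_3$ lie between $x_1$ and $x_4$.

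Let $P$ be uniform and $\epsilon_n=\epsilon$, and start with $x_2<x_1<x_4<x_3$ and $x_3-x_2=h<\epsilon$. While the stimuli avoid $[X_2^n,X_3^n]$, the ordering is unchanged and this interval has length $h(1-\epsilon)^n$. So $F$ is never reached with probability at least $1-h/\epsilon$.

## 4 Special networks

In this section $\inf_n\epsilon_n>0$. A set $B\subset I$ is a *module* if the row of every neuron outside $B$ is constant on $B$. The network is *indecomposable* if it has no module with $2\le|B|<N$.

**Theorem 3.** *An indecomposable network has only one class $K$, up to reversal. There is an ordering $\sigma$, depending only on $f$, such that the following holds with probability one from every initial state.*

*(i) If $K=\bar K$, every two neurons exchange places infinitely often, and both $\sigma$ and $\bar\sigma$ are visited infinitely often.*

*(ii) If $K\ne\bar K$, let $\Pi$ be the set of pairs which do not reach $\bar K$. Either $R^\infty=\Pi$ and $\sigma$ is visited infinitely often, or $R^\infty=\bar\Pi$ and $\bar\sigma$ is visited infinitely often.*

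**Proof.** A neuron outside the span of a class fixes all its pairs. By connectedness, its row is constant on the span. So the span is a module and must equal $I$. Lemma 4 gives the uniqueness, and Theorem 2 gives the statements about $R^\infty$.

The word $e$ sends every pair to $p_K$ or $\bar p_K$. Put $\sigma:=\{p\mid p\cdot e=p_K\}$. With $w=e$, the ordering (5) is $\sigma$ if $p_K\in R(x)$, and $\bar\sigma$ otherwise. In case (i), some word $u$ takes $p_K$ to $\bar p_K$, and $w=eu$ interchanges these two outcomes. The infinitely many visits now follow from Lemmas 2 and 3 and Lévy's law, as in the proof of Theorem 2. □

Such a network therefore never has three disjoint non-empty absorbing sets of orderings, and it has two exactly when $K$ is oriented.

A linear order $\prec$ of $I$ is a *Robinson ordering* if

$$f_{ac}\le\min(f_{ab},f_{bc})\qquad\text{whenever } a\prec b\prec c.$$

The matrix is *Robinsonian* if it has such an ordering. Finding one is the seriation problem [13, 17].

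**Theorem 4.** *The following are equivalent.*

*(a) The matrix $f$ is Robinsonian.*

*(b) From some initial state, $R^\infty$ is a linear order with positive probability.*

*(c) From every initial state, $R^\infty$ is a linear order with probability one.*

*In this case, $F$ is the set of $x\in D$ for which $R(x)$ is a Robinson ordering.*

**Proof.** Let $\prec$ be a linear order and $a\prec b$. A neuron $c$ takes $(a,b)$ to a decreasing pair exactly when either $b\prec c$ and $f_{ca}>f_{cb}$, or $c\prec a$ and $f_{cb}>f_{ca}$. So the Robinson orderings are precisely the closed linear orders. Since $R^\infty$ is closed by Theorem 2, (b) implies (a). Clearly (c) implies (b).

Assume (a), and number the neurons along a Robinson ordering. The increasing pairs form a closed set, so all classes are oriented. We show that an increasing pair $p=(a,b)$ reaches only one class.

Call an interval of $I$ a *block* if it is a module. An intersection of blocks is a block, so there is a smallest block $B(p)$ containing both members of $p$. A block containing $p$ contains $p\cdot c$, because neurons outside the block fix $p$.

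Conversely, suppose that a block $B$ contains $p\cdot c=(c,b)$, where $f_{ca}>f_{cb}$. If $a\notin B$, then $a<c<b$, and so $f_{ca}=f_{ab}\le f_{cb}$, a contradiction. The case $p\cdot c=(a,c)$ is symmetric. Hence $B(p\cdot c)=B(p)$ for every $c$.

In a class $K$ reached from $p$, choose $(a',b')$ with $b'-a'$ maximal. For $c<a'$, the row of $c$ is non-increasing on $[a',b']$. It must be constant there, since otherwise $(c,b')\in K$. In the same way, the row of every $c>b'$ is constant there. Thus $[a',b']$ is a block, and so it equals $B(p)$. Every class reached from $p$ therefore contains the pair of endpoints of $B(p)$, and there is only one such class.

For $x\in F$, condition (F1) now puts $p$ or $\bar p$ in $\Lambda(x)$, for every $p$. By (F2), $R(x)=\Lambda(x)$, which is closed and hence a Robinson ordering. Theorem 2 gives (c).

Finally, suppose $R(x)$ is closed. Every class lies in $R(x)$ or in its reverse, which gives (F1). A pair outside $R(x)$ reaches only pairs outside $R(x)$, which gives (F2). □

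For the chain we recover the ordering theorems of [18] for symmetric neighborhoods, together with a criterion for the final orientation.

**Corollary.** *Let $f_{ab}=\gamma_{|a-b|}$, with $1=\gamma_0\ge\gamma_1\ge\cdots\ge0$. Suppose $\mathbf j$ is the least index $\mathbf j\ge1$ with $\gamma_{\mathbf j+1}<\gamma_{\mathbf j}$, and $N\ge2\mathbf j+1$. Then $F$ is the set of strictly monotone states. From $x\in D$, the ascending order is reached with positive probability if and only if $x_a<x_b$ for some $a,b$ with $b-a>\mathbf j$.*

**Proof.** The natural order is a Robinson ordering. Put $K:=\{(a,b)\mid b-a>\mathbf j\}$. Since $\gamma_1=\dots=\gamma_{\mathbf j}$, a neuron which moves an increasing pair takes it into $K$. Inside $K$, either end can be moved by one unit provided that the result is in $K$. So every pair of $K$ reaches $(1,N)$ and is reached from it, and $K$ is a class.

If $0<b-a\le\mathbf j$, then one of $a+\mathbf j+1$ and $b-\mathbf j-1$ belongs to $I$, and it moves $(a,b)$. If $b-a>\mathbf j$, then $f_{ab}<f_{aa}$. Hence the rows are distinct, and $K,\bar K$ are the only classes. An increasing pair reaches only $K$, so $F$ is as stated. Now apply Theorems 1(iii) and 2. □

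Next let the network be a graph $G$, so that $f_{ab}=1$ if $a,b$ are equal or adjacent, and $f_{ab}=0$ otherwise. Roberts [16] showed that this matrix is Robinsonian exactly when $G$ is a unit interval graph. A larger family of graphs organizes partially. One calls $G$ a *cocomparability graph* if its edges are exactly the incomparable pairs of some strict partial order of $I$.

**Theorem 5.** *If $G$ is not a cocomparability graph, then with probability one some two non-adjacent neurons exchange places infinitely often. If $G$ is a cocomparability graph, then with probability one the non-adjacent pairs in $R^\infty$ form a partial order $\prec$ whose incomparable pairs are the edges of $G$, and*

$$R^\infty=\{(a,b)\in\Omega\mid \forall\,c\in I:\ (c\prec a\Rightarrow c\prec b)\text{ and }(b\prec c\Rightarrow a\prec c)\}.\tag{9}$$

**Proof.** Let $H\subset\Omega$ be the set of non-adjacent pairs. A neuron which moves a pair takes it into $H$. A move within $H$ is undone by the neuron which was replaced. Every adjacent pair is moved by some neuron, since the rows are distinct. Hence $H$ is the union of the classes.

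Let $O\subset H$ have no directed cycle and contain exactly one of $p,\bar p$ for each $p\in H$. We use the classical fact [10] that $O$ is closed if and only if it is transitive, and recall its proof.

Suppose $O$ is transitive and $c$ moves $(a,b)\in O$ to $(c,b)$. Then $(b,c)\in O$ would give $(a,c)\in O$, although $a,c$ are adjacent. So $(c,b)\in O$, and the other move is symmetric. Conversely, let $O$ be closed and $(a,b),(b,c)\in O$. If $a,c$ were adjacent, then $(a,b)\cdot c=(c,b)$ would lie in $O$. So they are non-adjacent, and $(a,c)\in O$ because there is no cycle.

If all non-adjacent pairs settle, then $R^\infty\cap H$ is a closed set of this kind, so $G$ is a cocomparability graph. This proves the first assertion.

If $G$ is a cocomparability graph, a closed $O$ exists, so all classes are oriented. For $x\in F$, the set $R(x)\cap H=\Lambda(x)\cap H$ is then a union of classes. It is therefore a partial order $\prec$ of the required kind. It remains to identify $\Lambda(x)$ with the right side of (9). For non-adjacent pairs this follows from transitivity and irreflexivity of $\prec$.

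An adjacent pair $(a,b)$ is in $\Lambda(x)$ exactly when every neuron which moves it takes it into $\prec$. This means that every $c$ comparable with $a$ but not with $b$ satisfies $a\prec c$, and every $c$ comparable with $b$ but not with $a$ satisfies $c\prec b$. A neuron comparable with both lies on the same side of both, since $a,b$ are incomparable. So the condition is the one in (9). □

The following examples show all the behavior which differs from that of the chain.

*The ladder.* Take the $2\times n$ grid graph, $n\ge3$, and let $S$ be the set of pairs $(a,b)$ with $a$ in an earlier column than $b$. This set is closed. Indeed, a neighbor of $a$ which is not in an earlier column than $b$ is equal or adjacent to $b$, and the same holds with the roles reversed.

Every non-adjacent pair in $S$ can be moved reversibly to the two end columns, where its rows can be changed freely. So these pairs form a single class $K$, and $K,\bar K$ are the only classes. A pair within one column reaches both $K$ and $\bar K$, through the two neurons of a neighboring column. Hence $R^\infty$ is $S$ or $\bar S$. The columns become sorted for ever, while the two neurons of each column exchange places infinitely often.

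*The ring.* Take a cycle with $N\ge5$ neurons. Every non-adjacent pair $(a,b)$ can be moved reversibly to $(a,a+2)$, and the moves

$$(a,a+2)\to(a,a+3)\to(a+1,a+3)$$

rotate this pair. So the non-adjacent pairs form one class, which is not oriented, and $R^\infty=\emptyset$.

*The grid.* Take a rectangular grid with at least three rows and three columns. Let $f_{ab}=\gamma(\|a-b\|)$, where $\gamma(1)>\gamma(d)$ for all $d\ge2$. This includes the four-neighbor, eight-neighbor and Gaussian neighborhoods. Either end of a pair can take a unit step whenever it lands at distance at least $2$ from the other end.

The two ends differ in some coordinate. They can be moved apart in that coordinate to opposite sides of the grid, and then along those sides to opposite corners. Two opposite corners can be interchanged, first in one coordinate and then in the other. In particular every pair can be moved, so the rows of $f$ are distinct. No class is oriented, and every two neurons exchange places infinitely often.

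## 5 Conclusion

For scalar stimuli, the permanent order produced by Kohonen's algorithm is described by the classes of the rule (3). These are the terminal strongly connected components of a directed graph with $N(N-1)$ vertices and fewer than $N^3$ arcs, so they can be found in $O(N^3)$ operations. Each oriented class chooses a direction, the pairs forced by these choices follow, and no other pair settles.

Three matters are left open. First, symmetry of $f$ is used in Lemmas 3 and 4, so the asymmetric chains mentioned in [18] are not covered. Second, the constants in Theorems 1 and 2 are far too crude to describe how the organization time grows with $N$. Third, for learning rates tending to zero we have proved only the statements of Theorem 1.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $D,\ D_\delta$ | States with distinct, or $\delta$-separated, weights |
| $F$ | Set of organized states |
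| $f$ | Neighborhood matrix |
| $I,\ N$ | Set and number of neurons |
| $K$ | A class, that is, a minimal non-empty closed set of pairs |
| $P$ | Stimuli distribution |
| $\mathbf P_x$ | Law of the algorithm started at $x$ |
| $p\cdot w,\ \bar p$ | Image of a pair under a word, and reverse of a pair |
| $R(x)$ | Pairs $(a,b)$ with $x_a<x_b$ |
| $R^\infty$ | Pairs which lie in $R(X^n)$ for all large $n$ |
| $X^n$ | Weight vector at time $n$ |
| $\epsilon_n$ | Learning rate |
| $\Lambda(x)$ | Pairs which reach only classes contained in $R(x)$ |
| $\tau_F$ | First time in $F$ |
| $\Omega$ | Ordered pairs of distinct neurons |
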